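\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cqfd}{\hfill $\Box$}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\H}{{\mathcal H}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of Durieu's empirical central limit theorem for maps that contract on average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Durieu proved an empirical central limit theorem for the stationary Markov chain generated by Lipschitz maps that contract on average and satisfy Peign\'e's conditions. The index class is uniformly bounded and is covered by polynomially many brackets of size $\varepsilon$ and Lipschitz norm at most $\exp(B\varepsilon^{-1/\gamma})$, with $\gamma>1$. We give a short proof which does not involve multiple mixing. It uses a single property of the chain, namely
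\[
\|P^kg-\nu g\|_{L^1(\nu)}\le K\theta^k\,(\|g\|_\infty+\Lip(g))
\]
for some $\theta<1$ and all bounded Lipschitz functions $g$.
\end{abstract}

\section{Introduction}

For random iterations of Lipschitz maps, the Markov operator behaves well on regular functions, whereas the classes that index empirical processes often consist of indicators. Durieu \cite{Dur13} obtained an empirical central limit theorem for such chains, in the stationary regime and for bounded classes that are well approximated by Lipschitz brackets. Starting from Peign\'e's spectral gap \cite{Pei93}, his proof has three stages. A product rule in a weighted H\"older space gives the decay of correlations of every order (multiple mixing). An induction on the order, due to Dehling and Durieu \cite{DehDur11}, turns this into moment bounds. The abstract limit theorem of Dehling, Durieu and Tusche \cite{DDT14a} then applies. The later proof in \cite{DDT14b}, which also covers the sequential process, goes through the same stages.

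This note shows that correlations of higher order need not be estimated at all. One convexity inequality and two uses of the Markov property bound any even moment of $\sum g(X_k)$, for bounded $g$, in terms of $P^kg$ and $P^m|g|$ alone. No product rule and no induction are needed. The bound has only two terms, so that chaining reduces to summing a geometric series. We keep Peign\'e's theorem, which provides the invariant law in the statement. The other results that we quote are the martingale central limit theorem and the standard criterion for weak convergence in $\ell^\infty$.

Sections \ref{2} and \ref{3} present the model and the one estimate that we take from it. Section \ref{4} fixes the notation for empirical processes. The results are stated in Section \ref{5} and proved in Section \ref{6}.

\section{Random Lipschitz maps}\label{2}

Let $(\X,d)$ be a locally compact metric space with a countable basis.\footnote{As in \cite[Section 3.2]{DDT14b}, we understand by this that closed balls are compact. Some such convention is implicit in \cite{Dur13}, since the single map $x\mapsto x/2$ on $(0,1)$ has no invariant probability. It serves only for Theorem \ref{peigne}. Our proof is valid on every metric space on which the conclusion of that theorem holds, and this conclusion is also the starting point of \cite{Dur13}.}
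We are given Lipschitz maps $T_i:\X\to\X$ and Lipschitz weights $p_i:\X\to[0,1]$, $i\ge0$, with $\sum_ip_i=1$. From the point $x$, the chain moves to $T_ix$ with probability $p_i(x)$, so its Markov operator is
\[
Pf(x)=\sum_{i\ge0}p_i(x)f(T_ix).
\]
The hypotheses are those of \cite{Dur13}. The first is contraction on average: for some $\rho\in(0,1)$,
\begin{equation}\label{ca}
\sum_{i\ge0}p_i(z)\,d(T_ix,T_iy)<\rho\,d(x,y)\qquad(x,y,z\in\X,\ x\ne y).
\end{equation}
Next, with $\Lip$ denoting the Lipschitz constant and $V(x)=1+d(x,x_0)$ for some $x_0\in\X$,
\begin{gather}
\sup_{x,\ y\ne z}\ \sum_{i\ge0}p_i(x)\frac{d(T_iy,T_iz)}{d(y,z)}<\infty,\label{h0}\\
\sup_{x,y}\ \sum_{i\ge0}p_i(x)\frac{d(T_iy,x_0)}{V(y)}<\infty,\label{h1}\\
\sup_{x}\ \sum_{i\ge0}\Lip(p_i)\frac{d(T_ix,x_0)}{V(x)}<\infty.\label{h2}
\end{gather}
Finally, call a sequence $(i_n)_{n\ge1}$ admissible from $x$ if $p_{i_n}(T_{i_{n-1}}\cdots T_{i_1}x)>0$ for every $n\ge1$. For all $x,y\in\X$, we require sequences $(i_n)$ and $(j_n)$, admissible from $x$ and from $y$ respectively, such that
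\begin{equation}\label{h4}
d(T_{i_n}\cdots T_{i_1}x,\,T_{j_n}\cdots T_{j_1}y)\,V(T_{j_n}\cdots T_{j_1}x)\longrightarrow0 .
\end{equation}
These conditions are discussed in \cite{Pei93}. For constant weights, an earlier empirical limit theorem is in \cite{WuSha04}.

\section{Decay on Lipschitz functions}\label{3}

Let $\H_{\alpha,\beta}$ be the space of continuous functions $f:\X\to\R$ for which
\[
\|f\|_{\alpha,\beta}=\sup_x\frac{|f(x)|}{1+d(x,x_0)^\beta}
+\sup_{x\ne y}\frac{|f(x)-f(y)|}{d(x,y)^\alpha(1+d(x,x_0)^\beta)}
\]
is finite. We write $\nu f=\int f\,d\nu$, and we quote the following result in the form used in \cite{Dur13}.

\begin{theorem}[Peign\'e \cite{Pei93}]\label{peigne}
Under \eqref{ca}--\eqref{h4}, the chain has an attractive invariant probability $\nu$, and $\nu V<\infty$. For $0<\alpha<\beta<1/2$, the operator $Q:f\mapsto Pf-\nu f$ is bounded on $\H_{\alpha,\beta}$ and has spectral radius less than $1$.
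\end{theorem}

Let $\L$ be the space of bounded Lipschitz functions, normed by $\|g\|_\L=\|g\|_\infty+\Lip(g)$. The symbol $\|\cdot\|_p$ stands for the $L^p(\nu)$-norm of a function and for the $L^p$-norm of a random variable. We retain only the following consequence of Theorem \ref{peigne}.

\begin{lemma}\label{lemdecay}
Under \eqref{ca}--\eqref{h4}, there are $K>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{decay}
\|P^kg-\nu g\|_1\le K\theta^k\|g\|_\L\qquad(g\in\L,\ k\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<\alpha<\beta<1/2$. Since $|g(x)-g(y)|\le2\|g\|_\L\min(1,d(x,y))$, we have $\|g\|_{\alpha,\beta}\le3\|g\|_\L$. Hence, for some $C>0$ and $\theta\in(0,1)$,
\[
|P^kg(x)-\nu g|=|Q^kg(x)|\le C\theta^k\|g\|_\L\,(1+d(x,x_0)^\beta).
\]
Integrate with respect to $\nu$.
\end{proof}

\section{Empirical processes and brackets}\label{4}

Let $(X_k)_{k\ge0}$ be a stationary chain with marginal law $\nu$. For bounded measurable $f$, put
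\[
U_n(f)=\frac1{\sqrt n}\sum_{k=0}^{n-1}(f(X_k)-\nu f).
\]
If $\F$ is a uniformly bounded class of measurable functions, $U_n$ takes its values in $\ell^\infty(\F)$, where convergence in distribution is defined through outer expectations. By \cite[Theorem 18.14]{Vaa98}, $U_n$ converges to a tight limit if and only if the following two conditions hold.
\begin{enumerate}
\item[(i)] The finite-dimensional distributions of $U_n$ converge.
\item[(ii)] For all $\varepsilon,\eta>0$, there is a finite partition $(\F_i)$ of $\F$ such that
\[
\limsup_{n\to\infty}\ \mathbb P^*\Big(\max_i\sup_{f,g\in\F_i}|U_n(f)-U_n(g)|\ge\varepsilon\Big)\le\eta .
\]
\end{enumerate}

The size of $\F$ is measured by the bracketing numbers of \cite{DDT14a}. For $r\ge1$, let $N_r(\varepsilon,A)$ be the least number of brackets $[l,u]=\{f:l\le f\le u\}$ that cover $\F$, subject to
\[
l,u\in\L,\qquad\|u-l\|_r\le\varepsilon,\qquad\|l\|_\L\le A,\qquad\|u\|_\L\le A .
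\]
This number is written $N(\varepsilon,A,\F,\L,L^r(\nu))$ in \cite{Dur13}.

\section{Main results}\label{5}

Our goal is the main theorem of \cite{Dur13}.

\begin{theorem}[Durieu \cite{Dur13}]\label{mainthm}
In the setting of Section \ref{2}, suppose \eqref{ca}--\eqref{h4}, and let $(X_k)_{k\ge0}$ be the chain with operator $P$ and initial law $\nu$. Let $\F$ be a uniformly bounded class of measurable functions such that
\begin{equation}\label{entropy}
\int_0^1\delta^c\sup_{\delta\le\varepsilon\le1}N_r\big(\varepsilon,\exp(B\varepsilon^{-1/\gamma})\big)\,d\delta<\infty
\end{equation}
for some $\gamma>1$, $B>0$, $r\in(1,2)$ and $c\ge0$. Then $U_n$ converges in distribution in $\ell^\infty(\F)$. The limit $W$ is a tight centered Gaussian process, and
\begin{equation}\label{cov}
\cov(W(f),W(g))=\sum_{k\ge0}\cov(f(X_0),g(X_k))+\sum_{k\ge1}\cov(f(X_k),g(X_0)),
\end{equation}
where both series converge absolutely.
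\end{theorem}

In \cite{Dur13} the norm on $\L$ differs from ours by a constant factor, which affects only $B$. The supremum there also runs over $\varepsilon>1$, which can only increase the integral. We obtain Theorem \ref{mainthm} from the next statement, in which $P$ is not required to preserve any space of regular functions.

\begin{theorem}\label{genthm}
Let $(X_k)_{k\ge0}$ be a stationary Markov chain on a metric space, whose operator $P$ and marginal law $\nu$ satisfy \eqref{decay} for some $K>0$ and $\theta\in(0,1)$. Let $\F$ be a uniformly bounded class of measurable functions such that
\begin{equation}\label{poly}
\sup_{0<\varepsilon\le1}\varepsilon^aN_1\big(\varepsilon,\exp(B\varepsilon^{-1/\gamma})\big)<\infty
\end{equation}
for some $\gamma>1$ and $a,B>0$. Then the conclusion of Theorem \ref{mainthm} holds.
\end{theorem}

The key step is the moment bound of Lemma \ref{lemmom} below. Its telescoping argument comes from Rio \cite{Rio00}; see also Dedecker and Doukhan \cite{DedDou03}. Used directly, that argument yields the norm $\|g\|_p$, which is too large for our purpose. We therefore go back $m$ steps in time before applying H\"older's inequality. This replaces $|g|$ by $P^m|g|$, which is close to the constant $\|g\|_1$. Time lags appear in other moment inequalities, for instance in \cite{Ded10} and \cite[Proposition 5]{MerPel13}. The Rosenthal inequalities of those papers and of \cite{DedMerPen13} involve conditional expectations of products or of squared sums, which we do not need.

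The remaining ideas are known. A cutoff $m$ of order $\log\|g\|_\L$ is used in \cite{DehDur11}. Chaining along regular functions is due to Dehling, Durieu and Voln\'y \cite{DDV09} and was extended to brackets in \cite{DDT14a}. We carry it out with $L^p$-norms of maxima, in the manner of Andrews and Pollard \cite{AndPol94}. The martingale decomposition in the last step is that of Gordin and Lif\v sic \cite{GorLif78}.

\section{Proofs}\label{6}

We work with a stationary chain satisfying \eqref{decay}. Recall that $P$ is a contraction of every $L^p(\nu)$. If $g\in\L$ and $|g-\nu g|\le1$, then $|P^kg-\nu g|^p\le|P^kg-\nu g|$, and so
\begin{equation}\label{decayp}
\|P^kg-\nu g\|_p\le(K\theta^k\|g\|_\L)^{1/p}\qquad(k,p\ge1).
\end{equation}

\begin{lemma}\label{lemmom}
Assume \eqref{decay} and let $p\ge2$ be an integer. There is $C=C(p,K,\theta)$ such that, for all integers $m,n\ge1$ and all $g\in\L$ with $|g|\le1$ and $\nu g=0$,
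\[
\|U_n(g)\|_{2p}\le\frac m{\sqrt n}+C\sqrt m\,\Big(\|g\|_1+(\theta^m\|g\|_\L)^{1/p}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By stationarity, we may start the chain at time $-m$. Put $S_t=\sum_{k=1}^tg(X_k)$, with $S_t=0$ for $t\le0$, and
\[
A=\max_{1\le t\le n}\|S_t\|_{2p},\qquad \Delta_i=S_i^{2p-1}-S_{i-1}^{2p-1}.
\]
Then $\|U_n(g)\|_{2p}\le A/\sqrt n$. By convexity, $S_k^{2p}-S_{k-1}^{2p}\le2pS_k^{2p-1}g(X_k)$. Summing over $k$ gives
\begin{equation}\label{tele}
S_t^{2p}\le2p\sum_{k=1}^tS_k^{2p-1}g(X_k)=2p\sum_{i=1}^t\Delta_i\sum_{k=i}^tg(X_k).
\end{equation}
Since $|g|\le1$, both $|S_i|$ and $|S_{i-1}|$ are at most $Z_i=|S_{i-m}|+m$. Hence $|\Delta_i|\le2pZ_i^{2p-2}|g(X_i)|$. For the same reason,
\[
|g|\sum_{k\ge0}|P^kg|\le w:=m|g|+\sum_{k\ge m}|P^kg| .
\]
Take expectations in \eqref{tele}. In the $i$-th term, apply the Markov property first at time $i$, and then at time $i-m$, when $Z_i$ is already known. For $t\le n$ we get
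\begin{align*}
\E S_t^{2p}&\le2p\sum_{i=1}^t\E\Big[\Delta_i\sum_{k=0}^{t-i}P^kg(X_i)\Big]
\le4p^2\sum_{i=1}^t\E\big[Z_i^{2p-2}w(X_i)\big]\\
&=4p^2\sum_{i=1}^t\E\big[Z_i^{2p-2}P^mw(X_{i-m})\big]
\le4p^2n\,(A+m)^{2p-2}\|P^mw\|_p ,
\end{align*}
the last step being H\"older's inequality. The right-hand side thus bounds $A^{2p}$. Either $A\le m$ or $A+m\le2A$, and in both cases
\[
A\le m+p2^p\sqrt{n\|P^mw\|_p}.
\]
It remains to apply \eqref{decayp} to $g$ and to $|g|$, whose $\L$-norm is at most $\|g\|_\L$:
\[
\|P^mw\|_p\le m\big\|P^m|g|\big\|_p+\sum_{k\ge m}\|P^kg\|_p
\le m\|g\|_1+Cm(\theta^m\|g\|_\L)^{1/p}.\qedhere
\]
\end{proof}

\medskip

\noindent{\em Proof of Theorem \ref{genthm}.~}
Below, $C$ denotes constants that do not depend on $f$, $j$, $k$, $n$ or $q$. After dividing $\F$ and its brackets by a large constant, we may assume that $|f|\le1/4$ for all $f\in\F$. We may also truncate the bracketing functions to $[-1/4,1/4]$, since this increases neither widths nor norms.

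For each $j\ge0$, use \eqref{poly} with $\varepsilon=2^{-\gamma j}$ to cover $\F$ by at most $C2^{a\gamma j}$ brackets. For $f\in\F$, choose one of them, $[l_jf,u_jf]$, that contains $f$. Thus
\[
\|u_jf-l_jf\|_1\le2^{-\gamma j},\qquad\|l_jf\|_\L,\ \|u_jf\|_\L\le e^{B2^j}.
\]
Set $\kappa=(\gamma-1)/2>0$. Fix integers $p\ge\max(2,2a\gamma/\kappa)$ and $b\ge1$ with $\theta^be^{2B}\le1/2$.

\smallskip

{\em Step 1: condition} (ii).
The set $\D_j=\{u_jf-l_jf,\ l_{j+1}f-l_jf:\ f\in\F\}$ has at most $C2^{2a\gamma j}$ elements. For $g\in\D_j$, the function $\bar g=g-\nu g$ satisfies
\[
|\bar g|\le1,\qquad\|\bar g\|_1\le4\cdot2^{-\gamma j},\qquad\|\bar g\|_\L\le4e^{2B2^j}.
\]
With $m=b2^j$ we have $\theta^m\|\bar g\|_\L\le4\cdot2^{-2^j}\le C2^{-p\gamma j}$, so Lemma \ref{lemmom} gives
\[
\|U_n(g)\|_{2p}\le C\big(2^j/\sqrt n+2^{-\kappa j}\big).
\]
Let $J=J(n)$ be the largest integer with $2^{(\gamma+1)J}\le n$. Then $2^j/\sqrt n\le2^{-\kappa j}$ for $j\le J$, and $\sqrt n\,2^{-\gamma J}\le C2^{-\kappa J}$. Put $M_j=\max_{g\in\D_j}|U_n(g)|$. For $j\le J$,
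\begin{equation}\label{max}
\|M_j\|_2\le\Big(\sum_{g\in\D_j}\|U_n(g)\|_{2p}^{2p}\Big)^{1/(2p)}\le C2^{a\gamma j/p-\kappa j}\le C2^{-\kappa j/2}.
\end{equation}
From $0\le f-l_Jf\le u_Jf-l_Jf$ we obtain
\[
-\sqrt n\,2^{-\gamma J}\le U_n(f-l_Jf)\le U_n(u_Jf-l_Jf)+\sqrt n\,2^{-\gamma J}.
\]
Fix $q\ge0$, and let $n$ be large enough that $J\ge q$. Writing $f-l_qf=\sum_{j=q}^{J-1}(l_{j+1}f-l_jf)+(f-l_Jf)$ and summing \eqref{max}, we find
\begin{equation}\label{chain}
\begin{gathered}
\sup_{f\in\F}|U_n(f)-U_n(l_qf)|\le R_{n,q}:=\sum_{j=q}^JM_j+\sqrt n\,2^{-\gamma J},\\
\|R_{n,q}\|_2\le C2^{-\kappa q/2}.
\end{gathered}
\end{equation}
Partition $\F$ according to the finitely many values of $l_qf$. On every cell the oscillation of $U_n$ is at most $2R_{n,q}$, which is measurable. For $q$ large, Markov's inequality gives (ii).

\smallskip

{\em Step 2: covariances.}
Let $f\in\F$ and $k\ge b$, and choose $j$ with $b2^j\le k<b2^{j+1}$. By \eqref{decay} applied to $l_jf$,
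\[
\|P^kf-\nu f\|_1\le2\|f-l_jf\|_1+K\theta^ke^{B2^j}\le2\cdot2^{-\gamma j}+K2^{-2^j}\le Ck^{-\gamma}.
\]
Hence $|\cov(g(X_0),f(X_k))|\le Ck^{-\gamma}$ for $f,g\in\F$, and the series in \eqref{cov} converge absolutely. Now $\E[U_n(f)U_n(g)]$ is given by the same series with weights $(1-k/n)_+$. It therefore tends to the right-hand side of \eqref{cov}, which we call $\Gamma(f,g)$.

\smallskip

{\em Step 3: condition} (i).
Since $\L$ is dense in $L^1(\nu)$, \eqref{decay} shows that $P^kg\to\nu g$ in $L^1(\nu)$ for every integrable $g$. So the chain is ergodic. For $g\in\L$, the series $h=\sum_{k\ge0}(P^kg-\nu g)$ converges in $L^2(\nu)$, by \eqref{decayp} applied to a multiple of $g$. We have $g-\nu g=h-Ph$, and thus
\[
\sqrt n\,U_n(g)=\sum_{k=1}^nY_k+h(X_0)-h(X_n),\qquad Y_k=h(X_k)-Ph(X_{k-1}).
\]
The $Y_k$ are stationary, ergodic, square integrable martingale differences. For any such sequence, $n^{-1/2}\sum_{k=1}^nY_k$ converges in law to $\mathcal N(0,\E Y_1^2)$ \cite{Bil61}. Consequently $U_n(g)$ converges in law to $\mathcal N(0,\sigma(g)^2)$, where $\sigma(g)=\|Y_1\|_2=\lim_n\|U_n(g)\|_2$.

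Now let $\varphi=\sum_i\lambda_if_i$ be a finite linear combination of elements of $\F$, and put $\varphi_q=\sum_i\lambda_i\,l_qf_i\in\L$. By Step 2, $\|U_n(\varphi)\|_2\to\sigma$, where $\sigma^2=\sum_{i,i'}\lambda_i\lambda_{i'}\Gamma(f_i,f_{i'})$. By \eqref{chain},
\[
\eta_q:=\limsup_{n\to\infty}\|U_n(\varphi)-U_n(\varphi_q)\|_2\xrightarrow[q\to\infty]{}0 .
\]
We have $|\sigma-\sigma(\varphi_q)|\le\eta_q$ and, for $t\in\R$,
\[
\limsup_{n\to\infty}\big|\E e^{\mathrm itU_n(\varphi)}-e^{-t^2\sigma(\varphi_q)^2/2}\big|\le|t|\,\eta_q .
\]
Letting $q\to\infty$, we see that $U_n(\varphi)$ converges in law to $\mathcal N(0,\sigma^2)$. By the Cram\'er--Wold device, (i) holds, and the limits are centered Gaussian with covariance $\Gamma$.
\cqfd

\medskip

\noindent{\em Proof of Theorem \ref{mainthm}.~}
Lemma \ref{lemdecay} gives \eqref{decay}. For each $\varepsilon\in(0,1]$, the integral in \eqref{entropy} is at least
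\[
N_r\big(\varepsilon,\exp(B\varepsilon^{-1/\gamma})\big)\int_0^\varepsilon\delta^c\,d\delta .
\]
Since $N_1\le N_r$, condition \eqref{poly} holds with $a=c+1$, and Theorem \ref{genthm} applies.
\cqfd

\footnotesize
\bibliographystyle{plain}

\begin{thebibliography}{10}

\bibitem{AndPol94}
D.~W.~K. Andrews and D.~Pollard.
\newblock An introduction to functional central limit theorems for dependent stochastic processes.
\newblock {\em Internat. Statist. Rev.}, 62:119--132, 1994.

\bibitem{Bil61}
P.~Billingsley.
\newblock The {L}indeberg--{L}\'evy theorem for martingales.
\newblock {\em Proc. Amer. Math. Soc.}, 12:788--792, 1961.

\bibitem{Ded10}
J.~Dedecker.
\newblock An empirical central limit theorem for intermittent maps.
\newblock {\em Probab. Theory Related Fields}, 148:177--195, 2010.

\bibitem{DedDou03}
J.~Dedecker and P.~Doukhan.
\newblock A new covariance inequality and applications.
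\newblock {\em Stochastic Process. Appl.}, 106:63--80, 2003.

\bibitem{DedMerPen13}
J.~Dedecker, F.~Merlev\`ede, and F.~P\`ene.
\newblock Empirical central limit theorems for ergodic automorphisms of the torus.
\newblock {\em ALEA Lat. Am. J. Probab. Math. Stat.}, 10, 2013. arXiv:1210.3546.

\bibitem{DehDur11}
H.~Dehling and O.~Durieu.
\newblock Empirical processes of multidimensional systems with multiple mixing properties.
\newblock {\em Stochastic Process. Appl.}, 121(5):1076--1096, 2011.

\bibitem{DDT14a}
H.~Dehling, O.~Durieu, and M.~Tusche.
\newblock Approximating class approach for empirical processes of dependent sequences indexed by functions.
\newblock {\em Bernoulli}, 20(3):1372--1403, 2014.

\bibitem{DDT14b}
H.~Dehling, O.~Durieu, and M.~Tusche.
\newblock A sequential empirical {CLT} for multiple mixing processes with application to $\mathcal B$-geometrically ergodic {M}arkov chains.
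\newblock {\em Electron. J. Probab.}, 19, 2014. arXiv:1303.4537.

\bibitem{DDV09}
H.~Dehling, O.~Durieu, and D.~Voln\'y.
\newblock New techniques for empirical processes of dependent data.
\newblock {\em Stochastic Process. Appl.}, 119:3699--3718, 2009.

\bibitem{Dur13}
O.~Durieu.
\newblock Empirical processes of iterated maps that contract on average.
\newblock {\em Statist. Probab. Lett.}, 83, 2013. arXiv:1206.4903.

\bibitem{GorLif78}
M.~I. Gordin and B.~A. Lif\v sic.
\newblock Central limit theorem for stationary {M}arkov processes.
\newblock {\em Dokl. Akad. Nauk SSSR}, 239:766--767, 1978.

\bibitem{MerPel13}
F.~Merlev\`ede and M.~Peligrad.
\newblock Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples.
\newblock {\em Ann. Probab.}, 41(2):914--960, 2013.

\bibitem{Pei93}
M.~Peign\'e.
\newblock Iterated function systems and spectral decomposition of the associated {M}arkov operator.
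\newblock {\em Publ. Inst. Rech. Math. Rennes}, Fascicule de probabilit\'es, no.~2, article 9, 28 pp., 1993.

\bibitem{Rio00}
E.~Rio.
\newblock {\em Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}.
\newblock Springer, Berlin, 2000.

\bibitem{Vaa98}
A.~W. van~der Vaart.
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press, 1998.

\bibitem{WuSha04}
W.~B. Wu and X.~Shao.
\newblock Limit theorems for iterated random functions.
\newblock {\em J. Appl. Probab.}, 41(2):425--436, 2004.

\end{thebibliography}

\end{document}
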